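\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools,url}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dt}{\Delta}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{Example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Block sizes of sparse convex reformulations]{Block Size Lower Bounds for Sparse Convex Polynomial Reformulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse Moment-SOS relaxations are tight for sums of cop-SOS convex blocks, even under dense linear constraints. This paper asks how far the blocks can be shrunk by adding variables and constraints. We study the SOS-convex form $\tr (X^TX)^q$ in the $n$ entries of a square matrix, over a box, for fixed $q\ge2$. We allow every reformulation of polynomial size that is valid for all linear constraints on $X$ and whose nonlinear parts are convex polynomials of bounded degree, each in at most $w$ variables. For every $w\le n$, the approximation factor is at least $(n/w)^{(q-1)/2}$ divided by a power of $\log n$, and we construct reformulations with factor $O((n/w)^{(q-1)/2})$. In particular, an exact reformulation of this kind has a block with $n/\mathrm{polylog}(n)$ variables. For $q=2$, the sparse relaxation of every exact polynomial-size reformulation with convex blocks, of any degree, has a moment matrix as large as the dense one, up to a power of $\log n$.
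\end{abstract}

\keywords{sparse, cop-SOS convex, moment-SOS, extended formulation, Schatten norm}
\subjclass[2020]{90C23, 90C22, 90C25, 46B07}

\maketitle

\section{Introduction}

Let $\Dt_1,\ldots,\Dt_m$ be subsets of $\{1,\ldots,N\}$, called blocks, and let $z_{\Dt_i}$ be the corresponding subvectors of $z\in\re^N$. Zhong, Zhou, Nie and Tang \cite{ZZNT} study the sparse copositive polynomial optimization problem
\begin{equation}\label{eq:spa}
\left\{\begin{array}{cl}
\min\limits_{z\in\re^N} & g_1(z_{\Dt_1})+\cdots+g_m(z_{\Dt_m})\\
\st & Az=b,\ z\ge 0 .
\end{array}\right.
\end{equation}
Linear inequalities are included through slack variables. Their relaxation of order $t$, where $2t\ge\max_i\deg g_i$, has one moment matrix of order $\binom{|\Dt_i|+t}{t}$ for each block. When optimizers exist and every $g_i$ is cop-SOS convex, the moment relaxation is tight at the lowest order \cite[Theorem~4.4]{ZZNT}. The orders of the moment matrices depend on the block sizes but not on $A$, which may be dense.

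Because $A$ may be dense, the block sizes depend on how the problem is written. A convex quadratic is an affine function plus a sum of squares of linear forms. After these forms are named as new variables, all blocks have size one. This suggests a way to extend \cite[Theorem~4.4]{ZZNT} to dense objectives: rewrite the objective with polynomially many small convex blocks, and then apply the sparse relaxation. One could also add small convex polynomial constraints, as in the tight SOS-convex case of \cite{NQTZ}.

We show that this fails already in degree four, and we measure the loss for every block size. Let $n=k^2$, identify $\re^n$ with $\re^{k\times k}$, and consider the SOS-convex forms
\begin{equation}\label{eq:phi}
\varphi_q(X)\coloneqq \tr (X^TX)^q \quad\text{on the box}\quad \mc{B}\coloneqq[-1,1]^{k\times k}.
\end{equation}
A translation puts $\mc B$ in the nonnegative orthant. As is usual for extended formulations, a reformulation is built from the objective alone, and it must work for all linear constraints imposed afterwards. The precise notion is Definition~\ref{def:model}.

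Lower bounds for extended formulations go back to Yannakakis \cite{Yan91}; see \cite{GPT13} for general cones. The work closest to ours is that of Fawzi \cite{Faw21} and of Song and Parrilo \cite{SP23}. Fawzi proves stretched exponential lower bounds for polyhedral approximations of the $k\times k$ positive semidefinite (psd) cone. Song and Parrilo show that a constant-factor approximation by polynomially many psd cones needs cones of order $\Omega(k/\log^2k)$. Averkov \cite{Ave19} bounds the order of the psd cones in exact lifts of SOS cones. In these results the building blocks come from one prescribed family of cones. Here they are arbitrary convex polynomials, which may be designed for the target.

Balada Gaggioli \cite{BG26} recently proved lower bounds on the width of sparse reformulations that split constraints into partial sums. We do not restrict how the new variables are introduced. Lower bounds on the total size of semidefinite programs, such as \cite{KL26,LRS15}, cannot answer our question, since $\varphi_q$ has a semidefinite representation of polynomial size.

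\medskip\noindent
{\bf Contributions.}
Consider a reformulation with $S$ variables and blocks in total, whose nonlinear parts are convex polynomials of degree at most $d$ in at most $w$ variables each.

\begin{itemize}
\item If it approximates $\varphi_q$, $q\ge2$, within a factor $\alpha$, then
\[
\alpha\ \ge\ \frac{(n/w)^{(q-1)/2}}{\big(C\min\{d^8,w\}\log^5 S\big)^{q}}
\]
for an absolute constant $C$. This is Theorem~\ref{thm:lower}. For bounded $d$ and polynomial $S$, exactness thus forces $w=\Omega(n/\log^{20}n)$.

\item For fixed $q$ and every $w\le n$, the factor $O((n/w)^{(q-1)/2})$ is achieved by a problem \eqref{eq:spa} of polynomial size with SOS-convex blocks of degree $2q$. So the lower bound is sharp up to a power of $\log n$. See Theorem~\ref{thm:upper} and Corollary~\ref{cor:tradeoff}.

\item If the reformulation is exact for $\varphi_2$ and has polynomial size, then its sparse relaxation has a moment matrix of order $\Omega(n^2/\log^{40}n)$, whatever $d$ is. The dense moment matrix has order $\binom{n+2}{2}$. See Corollary~\ref{cor:moment}.
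\end{itemize}

The proof tests the optimality conditions against a Gaussian matrix and an independent random matrix of rank $r$. For $r=1$ this is a variant of Fawzi's test \cite{Faw21}, which builds on \cite{KR11}. Lemma~\ref{lem:nonneg} is his argument adapted to blocks. For $\varphi_2$, that lemma alone stops at $w\approx n^{1/4}$. To reach $w\approx n$ we take $r\approx\sqrt w$ and use Lemma~\ref{lem:dom}, which compares the matrix of rank $r$ with a Gaussian matrix on an arbitrary subspace of dimension $r^2$. Lemma~\ref{lem:triangle} makes this comparison applicable to convex polynomials.

Some ideas come from other areas. The use of Bernstein's inequality in Lemma~\ref{lem:dom} follows Pisier's logarithmic bound for $K$-convexity constants \cite[Chap.~2]{Pis89}. Comparing Gaussian matrices with products of Gaussian vectors is the idea behind his property $(\alpha)$ \cite{Pis78}. The dimension $r^2$ was suggested by Talagrand's minoration for Gaussian chaos \cite{Tal92}. The upper bound uses two-sided Gaussian sketches, which are standard for Schatten norms \cite{LNW14,LW17}.

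Section~\ref{sec:pre} collects notation and classical inequalities. Section~\ref{sec:models} defines the reformulations and gives the construction. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:ex} contains consequences and examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\noindent{\it Notation.}
For matrices, $\ip{X}{Y}\coloneqq\tr X^TY$. The Schatten norm $\|X\|_s$ is the $\ell_s$ norm of the singular values. We write $\|X\|_F=\|X\|_2$ and $\|X\|_\op=\|X\|_\infty$. For a matrix of any shape, $\varphi_q(X)\coloneqq\|X\|_{2q}^{2q}$. Norms of random variables are written $\|\cdot\|_{L^s}$. A standard Gaussian matrix has independent $N(0,1)$ entries. Logarithms are natural, and $C$ is an absolute constant that may change from line to line. Throughout, $k\ge2$ and $n=k^2$.

\subsection{Convex polynomials}

A polynomial $g$ is SOS-convex if $\nabla^2g=P_0P_0^T$ for a matrix polynomial $P_0$. It is cop-SOS convex if $\nabla^2g=P_0P_0^T+\sum_jz_jP_jP_j^T$ for matrix polynomials $P_j$ \cite[Definition~4.2]{ZZNT}. The first property implies the second, which implies convexity on the nonnegative orthant. The next fact is known (cf.\ \cite{KMN16}).

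\begin{lem}\label{lem:sos}
The form $\varphi_q$ is SOS-convex for every integer $q\ge1$.
\end{lem}
\begin{proof}
We have $\varphi_q(X)=\frac12\tr Z^{2q}$ for the symmetric matrix $Z=\left[\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right]$. Let $L_Z,R_Z$ be left and right multiplication by $Z$. They are commuting self-adjoint operators. The second derivative of $\tr Z^{2q}$ in a symmetric direction $V$ is
\[
2q\sum_{j=0}^{2q-2}\ip{V}{L_Z^jR_Z^{2q-2-j}V}
=2q(2q-1)\int_0^1\big\|(tL_Z+(1-t)R_Z)^{q-1}V\big\|_F^2\,dt .
\]
Gaussian quadrature turns the integral into a finite sum of squares.
\end{proof}

For a univariate polynomial $\chi$ of degree at most $d$ and $\delta>0$, the inequalities of Markov and Bernstein \cite[Chap.~5]{BE95} give, respectively,
\begin{equation}\label{eq:markov}
|\chi'(0)|\le 2d^2\max_{[0,1]}|\chi|,\qquad
|\chi'(0)|\le \frac d\delta\max_{[-\delta,\delta]}|\chi| .
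\end{equation}
The Bregman divergence of $g$ is
\[
D_g(z,u)\coloneqq g(z)-g(u)-\nabla g(u)^T(z-u).
\]

\begin{lem}\label{lem:triangle}
Let $d\ge 1$, and let $g$ be a polynomial of degree at most $d$ that is convex on $\re^N_+$. For all $z,u,v\in\re_+^N$,
\[
0\le D_g(z,u)\le(1+d^2)\big(D_g(z,v)+D_g(u,v)\big).
\]
\end{lem}
\begin{proof}
The first inequality is convexity. The polynomial $h=D_g(\cdot,v)$ differs from $g$ by an affine function, so $D_h=D_g$. Put $\beta=h(z)+h(u)$ and $\chi(t)=h(u+t(z-u))$. By convexity, $0\le\chi\le\beta$ on $[0,1]$. Markov's inequality for $\chi-\beta/2$ gives $|\chi'(0)|\le d^2\beta$. Hence $D_g(z,u)=\chi(1)-\chi(0)-\chi'(0)\le(1+d^2)\beta$.
\end{proof}

\subsection{Gaussian inequalities}

Let $G$ be a standard Gaussian matrix and let $a$ be a bounded Borel function. Write $a=\sum_{t\ge0}a^{(t)}$ for its orthogonal expansion into Hermite components of degree $t$. The linear component is
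\[
a^{(1)}(X)=\ip{\hat a}{X},\qquad \hat a\coloneqq\E[a(G)G].
\]
For $|\tau|<1$, the Ornstein--Uhlenbeck operator is
\[
T_\tau a(X)\coloneqq\E\, a\big(\tau X+\sqrt{1-\tau^2}\,G\big),
\]
and $T_\tau a=\sum_t\tau^ta^{(t)}$ in $L^2$. Let $p>1$. Gaussian hypercontractivity \cite[Chap.~5]{Jan97} states that
\begin{equation}\label{eq:hyper}
\|T_\tau a\|_{L^{1+p}}\le\|a\|_{L^{1+1/p}}\qquad\text{for } |\tau|\le1/p .
\end{equation}
It also gives, for every polynomial $h$ of degree at most three in Gaussian variables,
\begin{equation}\label{eq:cubic}
\|h\|_{L^{1+p}}\le p^{3/2}\|h\|_{L^2}.
\end{equation}
The exponents $1+p$ and $1+1/p$ are conjugate. Any random variable with $0\le M\le B$ satisfies
\begin{equation}\label{eq:interp}
\|M\|_{L^{1+1/p}}\le B^{\frac1{p+1}}(\E M)^{\frac p{p+1}}\le e\,(\E M+e^{-p}B).
\end{equation}
The last step holds because $\beta=\E M+e^{-p}B$ satisfies $\E M\le\beta$ and $B\le e^p\beta$.

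Finally, let $Z$ be a rectangular matrix with centered, jointly Gaussian entries. For every integer $p\ge1$, the noncommutative Khintchine inequality \cite{Buc01,LP86} gives
\begin{equation}\label{eq:nck}
\E\,\varphi_p(Z)\le(2p)^p\Big(\tr(\E ZZ^T)^p+\tr(\E Z^TZ)^p\Big).
\end{equation}

\section{The sparse convex models}\label{sec:models}

In this section, we define the reformulations and construct one for each block size.

\begin{defi}\label{def:model}
A {\it sparse convex model} is a problem with parameter $X\in\re^{k\times k}$,
\begin{equation}\label{eq:model}
\left\{\begin{array}{cl}
\inf\limits_{z\in\re^N} & g(z)\coloneqq g_1(z_{\Dt_1})+\cdots+g_m(z_{\Dt_m})\\
\st & Az=b,\ z\ge0,\\
& g_i(z_{\Dt_i})\le0,\ i=m+1,\ldots,m',\\
& \pi(z)=X,
\end{array}\right.
\end{equation}
where $\pi$ is affine and each $g_i$ is a polynomial that is convex on the nonnegative orthant. Its {\it width} is $\max_i|\Dt_i|$, its {\it degree} is $\max_i\deg g_i$, and its {\it size} is $S\coloneqq N+m'$. Let $F(X)$ be the optimal value of \eqref{eq:model}. For $\alpha\ge1$, we call \eqref{eq:model} an {\it $\alpha$-model} of $\varphi_q$ if it is feasible exactly for $X\in\mc B$ and
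\begin{equation}\label{eq:approx}
\varphi_q(X)\le F(X)\le\alpha\,\varphi_q(X)+k\qquad\text{for all }X\in\mc B .
\end{equation}
It is {\it exact} if, moreover, $F=\varphi_q$ on $\mc B$.
\end{defi}

The blocks may overlap, and the coefficients are arbitrary real numbers. No constraint qualification is assumed. Since $\mc B$ has dimension $n$, we have $S\ge n$. The additive error $k$ in \eqref{eq:approx} makes the lower bound stronger, and the construction below does not use it.

To minimize $\varphi_q$ over a polytope $K\subseteq\mc B$, one replaces $\pi(z)=X$ by $\pi(z)\in K$. If $m'=m$, the result is a problem of the form \eqref{eq:spa}. It has the right optimal value for every $K$ if and only if the model is exact, because $K$ can be a single point.

\begin{thm}\label{thm:upper}
For integers $q\ge2$ and $1\le w\le n$, the form $\varphi_q$ has an $\alpha$-model of width at most $w$, degree $2q$ and size at most $2n^{2q+1}$, with
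\[
\alpha=(4q)^{2q}\,(n/w)^{(q-1)/2}.
\]
This model has only linear constraints, every $g_i$ is SOS-convex, and $F\le\alpha\varphi_q$ on $\mc B$.
\end{thm}
\begin{proof}
Let $\ell=\lfloor\sqrt w\rfloor$, and let $R,R'$ be independent standard Gaussian $\ell\times k$ matrices. Define
\begin{equation}\label{eq:Psi}
\Psi(X)\coloneqq\ell^{-2q}\,\E\,\varphi_q(RXR'^T).
\end{equation}
For a fixed matrix $Z$ with $k$ rows, $\varphi_q(RZ)=\tr(Z^TR^TRZ)^q$ is a convex function of the psd matrix $R^TR$. Jensen's inequality gives $\E\varphi_q(RZ)\ge\ell^q\varphi_q(Z)$. Using this on both sides of $X$, we get $\Psi\ge\varphi_q$.

Apply \eqref{eq:nck} to $RZ$, and then to the column vector of its entries. This gives
\[
\E\varphi_q(RZ)\le(2q)^q\big(\ell^q\varphi_q(Z)+\ell\|Z\|_F^{2q}\big),\qquad
\E\|RZ\|_F^{2q}\le2(2q)^q\ell^q\|Z\|_F^{2q}.
\]
Since $\|X\|_F^{2q}\le k^{q-1}\varphi_q(X)$ and $\sqrt w/2\le\ell\le k$, we obtain
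\[
\Psi(X)\le(2q)^{2q}\big(\varphi_q(X)+3\ell^{1-q}\|X\|_F^{2q}\big)
\le4(2q)^{2q}(k/\ell)^{q-1}\varphi_q(X)\le\alpha\varphi_q(X).
\]

The mean of an integrable random vector in a finite-dimensional space lies in the convex hull of its range. Forms of degree $2q$ in $n$ variables span a space of dimension at most $n^{2q}$. By Carath\'eodory's theorem for cones,
\[
\Psi(X)=\sum_{i=1}^m\omega_i\,\varphi_q(R_iXR_i'^T),\qquad\omega_i>0,\quad m\le n^{2q}.
\]
Let $J$ denote all-ones matrices. Take as variables the entries of $J+X$, $J-X$ and $Z_i=R_iXR_i'^T+cJ$, where $c$ is so large that all entries of $Z_i$ are nonnegative for $X\in\mc B$. These variables are linked by linear equations. Put $g_i=\omega_i\varphi_q(Z_i-cJ)$, which is SOS-convex by Lemma~\ref{lem:sos}. Then $F=\Psi$ on $\mc B$, the width is $\ell^2\le w$, and the size is $2n+m\ell^2+m\le2n^{2q+1}$.
\end{proof}

\begin{Example}
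For $q=2$ the constant can be made small. We have
\[
\E\varphi_2(RZ)=\ell(\ell+1)\varphi_2(Z)+\ell\|Z\|_F^4,\qquad
\E\|RZ\|_F^4=2\ell\varphi_2(Z)+\ell^2\|Z\|_F^4 .
\]
So the form \eqref{eq:Psi} is a positive multiple of
\[
\varphi_2(X)+\frac{2\ell+1}{(\ell+1)^2+2}\,\|X\|_F^4 .
\]
After rescaling, the model has factor $1+2k/(\ell+1)\le1+2\sqrt{n/w}$.
\end{Example}

\section{The lower bound on block sizes}\label{sec:lower}

In this section, we show that models of bounded degree and polynomial size improve on Theorem~\ref{thm:upper} by at most a power of $\log n$.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $q\ge2$ and $w,d\ge1$ be integers. If $\varphi_q$ has an $\alpha$-model of width at most $w$, degree at most $d$ and size $S$, then
\begin{equation}\label{eq:lower}
\alpha\ \ge\ \frac{(n/w)^{(q-1)/2}}{\big(C\min\{d^8,w\}\log^5S\big)^q}.
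\end{equation}
\end{thm}

The optimality conditions of a model express $\ip XY$ through nonnegative kernels of low rank, where $Y$ is a linear perturbation of the objective. We first construct a linear functional that is small on such kernels.

\subsection{Kernels of low rank}

Fix integers $1\le r\le k$ and $p\ge\max\{3,\log k\}$. Let $G\in\re^{k\times k}$ and $U,W\in\re^{k\times r}$ be independent standard Gaussian matrices, and put
\[
\Xi\coloneqq UW^T/\sqrt r .
\]
The entries of $\Xi$ are centered and uncorrelated. They have variance $1$ and fourth moment $3(1+2/r)\le9$.

A {\it kernel} is a bounded Borel function $M$ on $\re^{k\times k}\times\re^{k\times k}$. Its {\it rank} is the dimension of the span of the functions $M(\cdot,Y)$. We write $\E M\coloneqq\E M(G,\Xi)$ and define
\[
\Lambda(M)\coloneqq\E\big[M(G,\Xi)\,\ip G\Xi\big].
\]
If $\rank M=v$ and $|M|\le B$, then
\begin{equation}\label{eq:auer}
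M(X,Y)=\sum_{j=1}^va_j(X)b_j(Y),\qquad|a_j|\le1,\quad|b_j|\le B .
\end{equation}
To see this, give the span the supremum norm and take an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. These functionals are finite combinations of point evaluations, so the $b_j$ are Borel. We associate with $M$ the subspace
\[
\mc V\coloneqq\operatorname{span}\{\hat a_1,\ldots,\hat a_v\}\subseteq\re^{k\times k},
\]
and we let $\Pi$ be the orthogonal projection onto $\mc V$.

\begin{lem}\label{lem:nonneg}
If $0\le M\le B$ and $\rank M\le v$, then
\[
|\Lambda(M)|\le e\sqrt v\,p^{3/2}\,(\E M+e^{-p}B).
\]
\end{lem}
\begin{proof}
Since $\Pi\hat a_j=\hat a_j$, we have
\[
\Lambda(M)=\sum_j\E\big[b_j(\Xi)\ip{\hat a_j}{\Xi}\big]=\E\big[M(G,\Xi)\ip{\Pi G}{\Xi}\big].
\]
The polynomial $\ip{\Pi G}\Xi$ is cubic in $(G,U,W)$, and its second moment is $\dim\mc V\le v$. Apply H\"older's inequality, \eqref{eq:cubic} and \eqref{eq:interp}.
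\end{proof}

The next lemma removes the factor $\sqrt v$ for all ranks up to $r^2$, provided that $M$ is dominated by kernels of rank one.

\begin{lem}\label{lem:dom}
Suppose $\rank M\le r^2$ and $|M|\le H\le B$, where $H$ is a sum of two nonnegative kernels of rank at most one. Then
\[
|\Lambda(M)|\le C\,p^{5/2}\,(\E H+e^{-p}B).
\]
\end{lem}
\begin{proof}
If $\mc V=\{0\}$, then $\Lambda(M)=0$. Otherwise, let $\{V_j\}$ be an orthonormal basis of $\mc V$.

\smallskip\noindent{\it Step 1: splitting $\Xi$.}
The psd matrix $\sum_jV_jV_j^T$ has trace at most $r^2$. Let $P$ be its spectral projection for the eigenvalues greater than $r$, and put $V_j'=(I-P)V_j$. Then
\begin{equation}\label{eq:split}
\rank P\le r,\qquad\sum_jV_j'V_j'^T\preceq rI .
\end{equation}
Write $\Xi=\Xi_1+\Xi_2$ with $\Xi_1=P\Xi$ and $\Xi_2=(I-P)\Xi$. The coordinates of $\Pi\Xi_1$ and $\Pi\Xi_2$ are
\[
\ip{V_j}{\Xi_1}=\ip{V_j^TPU}{W}/\sqrt r,\qquad
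\ip{V_j}{\Xi_2}=\ip{V_j'W}{U}/\sqrt r .
\]
Let $Z_1=PU$, and let $Z_2$ be the matrix whose $j$th column is $\operatorname{vec}(V_j'W)$. Let $\mc F_1$ and $\mc F_2$ be the $\sigma$-algebras generated by $U$ and by $W$, respectively. Given $\mc F_l$, the vector $\Pi\Xi_l$ is centered Gaussian, and
\begin{equation}\label{eq:cov}
\operatorname{Cov}(\Pi\Xi_l\mid\mc F_l)\preceq r^{-1}\|Z_l\|_\op^2\,I,\qquad l=1,2 .
\end{equation}
For $l=1$ this follows from $\|V^TPU\|_F\le\|V\|_F\|PU\|_\op$ for $V\in\mc V$. For $l=2$ the covariance matrix of the coordinates is $Z_2^TZ_2/r$.

Both $Z_1$ and $Z_2$ have centered, jointly Gaussian entries, and at most $k^2$ rows and columns. We compute
\begin{align*}
\E Z_1Z_1^T&=rP, & \E Z_1^TZ_1&=(\rank P)\,I_r,\\
\E Z_2Z_2^T&=I_r\otimes\sum_jV_j'V_j'^T, & \E Z_2^TZ_2&=r\big(\ip{V_i'}{V_j'}\big)_{i,j}.
\end{align*}
All four matrices are $\preceq rI$, by \eqref{eq:split} and the orthonormality of the $V_j$. So \eqref{eq:nck} gives $\E\|Z_l\|_\op^{2p}\le2k^2(2pr)^p$. Put
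\[
L\coloneqq e^4\sqrt{2p},\qquad\Omega_l\coloneqq\{\|Z_l\|_\op^2\le L^2r\}\in\mc F_l .
\]
Since $k\le e^p$, we have $\Pr(\Omega_l^c)\le2k^2e^{-8p}\le2e^{-6p}$. Also $\E\ip G{\Xi_l}^2\le k^2$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:bad}
\big|\E[M(G,\Xi)\ip G{\Xi_l}\one_{\Omega_l^c}]\big|\le\sqrt2\,Bke^{-3p}\le2e^{-p}B .
\end{equation}

\smallskip\noindent{\it Step 2: a Gaussian matrix correlated with $\Xi$.}
Fix $l\in\{1,2\}$. Let $\Gamma$ be the covariance operator of $L^{-1}\one_{\Omega_l}\Pi\Xi_l$ given $\mc F_l$. By \eqref{eq:cov}, $\Gamma\preceq I$. With a new independent standard Gaussian matrix $G''$, define
\[
G'\coloneqq L^{-1}\one_{\Omega_l}\Pi\Xi_l+(I-\Gamma)^{1/2}G''.
\]
The matrix $G'$ is standard Gaussian given $\mc F_l$, and hence unconditionally. Moreover,
\begin{equation}\label{eq:cond}
\E[G'\mid U,W]=L^{-1}\one_{\Omega_l}\Pi\Xi_l .
\end{equation}
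The matrix $G$ is independent of $(G',U,W)$. For $|\tau|<1$, put
\[
\psi(\tau)\coloneqq\E\,M\big(\tau G'+\sqrt{1-\tau^2}\,G,\ \Xi\big)
=\sum_j\E\big[T_\tau a_j(G')\,b_j(\Xi)\big]=\sum_{t\ge0}c_t\tau^t,
\]
where $c_t=\sum_j\E[a_j^{(t)}(G')b_j(\Xi)]$. By \eqref{eq:auer}, $|c_t|\le r^2B\le k^2B$. By \eqref{eq:cond} and $\hat a_j\in\mc V$,
\begin{equation}\label{eq:c1}
Lc_1=\sum_j\E\big[\ip{\hat a_j}{\Xi_l}\,b_j(\Xi)\one_{\Omega_l}\big]
=\E\big[M(G,\Xi)\ip G{\Xi_l}\one_{\Omega_l}\big].
\end{equation}

\smallskip\noindent{\it Step 3: bounding $c_1$.}
Let $|\tau|\le1/p$. Each of the two summands of $H$ has the form $h(X)h'(Y)$ with bounded $h,h'\ge0$. By H\"older's inequality and \eqref{eq:hyper},
\[
\E\big[T_\tau h(G')\,h'(\Xi)\big]\le\|h(G)\|_{L^{1+1/p}}\|h'(\Xi)\|_{L^{1+1/p}}
=\|h(G)h'(\Xi)\|_{L^{1+1/p}} .
\]
Since $|M|\le H$, the bound \eqref{eq:interp} gives $|\psi(\tau)|\le e(\E H+2e^{-p}B)$. The terms of $\psi(\tau)$ of degree greater than $3p$ have total absolute value at most
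\[
k^2B\sum_{t>3p}3^{-t}\le k^2Be^{-3p}\le e^{-p}B .
\]
So the polynomial $\sum_{t\le3p}c_t\tau^t$ is bounded by $7(\E H+e^{-p}B)$ on $[-1/p,1/p]$. Bernstein's inequality in \eqref{eq:markov} gives
\[
|c_1|\le21\,p^2(\E H+e^{-p}B).
\]
Combine this with \eqref{eq:bad} and \eqref{eq:c1}, and sum over $l=1,2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

If $w+2>n$, then $n/w<3$, and \eqref{eq:lower} follows from $\alpha\ge1$. So assume $w+2\le n$. Put
\[
r=\lceil\sqrt{w+2}\,\rceil,\quad p=\lceil\log S\rceil+3,\quad
\rho=\alpha^{-1/(2q)},\quad\theta=\frac{q-1}{2q},\quad s=\frac{2q}{2q-1}.
\]
Then $r\le\min\{k,2\sqrt w\}$, $p\ge\log k$ and $1/s=\theta+1/2$. Let $Q$ be the convex set given by all constraints of \eqref{eq:model} except $\pi(z)=X$. By \eqref{eq:approx}, $g(z)\ge\varphi_q(\pi(z))$ on $Q$.

\smallskip\noindent{\it Step 1: regularizing the model.}
The ball $\mc O_\rho=\{X:\|X\|_\op\le\rho\}$ lies in $\mc B$, and $F\le2k$ on it. Choose a polytope between $\mc O_{\rho/2}$ and $\mc O_\rho$, and triangulate it. Lift each vertex of the triangulation to a point of $Q$ where $g\le3k$, and interpolate linearly. By convexity, we get a bounded continuous map $X\mapsto z(X)\in Q$ with
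\[
\pi(z(X))=X,\qquad g(z(X))\le3k\qquad\text{for }X\in\mc O_{\rho/2}.
\]

We now change the model in two ways. First, add a variable $z_{N+1}\ge0$ and the equation $z_1+\cdots+z_{N+1}=c$, with $c$ so large that every $z(X)$ extends to a feasible point. The linear constraints then define a compact polyhedron $Q_0$. Second, replace $g_i$ by $g_i-\epsilon$ for all $i>m$. We keep the names $A$, $g_i$ and $Q$. By compactness of $Q_0$, for small $\epsilon>0$ we have
\begin{equation}\label{eq:below}
g(z)\ge\varphi_q(\pi(z))-k\qquad\text{for all }z\in Q .
\end{equation}
Indeed, if this failed along a sequence $\epsilon\to0$, a limit point would violate $g\ge\varphi_q\circ\pi$ on the original feasible set. The point $z^0\coloneqq z(0)\in Q_0$ now satisfies $g_i(z^0)<0$ for all $i>m$.

\smallskip\noindent{\it Step 2: the optimality conditions.}
Let $\|Y\|_s\le k^{1/s}$. H\"older's inequality for Schatten norms gives
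\begin{equation}\label{eq:young}
|\ip ZY|\le\varphi_q(Z)^{1/(2q)}k^{1/s}\le\varphi_q(Z)+k\qquad\text{for all }Z\in\re^{k\times k}.
\end{equation}
Let $u=u(Y)$ minimize $g(z)-\ip{\pi(z)}Y$ over $Q$, and let $\nu(Y)$ be the minimum value. By \eqref{eq:below} and \eqref{eq:young}, $-2k\le\nu(Y)\le g(z^0)\le3k$. For $X\in\mc O_{\rho/2}$ we have $\varphi_q(X)\le k$, so
\begin{equation}\label{eq:slack}
\sigma(X,Y)\coloneqq g(z(X))-\nu(Y)-\ip XY\ \in\ [0,7k].
\end{equation}

Put $\lambda_i=1$ for $i\le m$. Slater's condition holds at $z^0$. Hence there are $\lambda_i\ge0$ with $\lambda_ig_i(u)=0$ for $i>m$, such that $u$ minimizes
\[
\mc L(z)=\sum_{i=1}^{m'}\lambda_ig_i(z)-\ip{\pi(z)}Y
\]
over $Q_0$. Since $Q_0$ is a polyhedron, $\nabla\mc L(u)=A^T\mu+\eta$ for some $\mu$ and some $\eta\ge0$ with $\eta^Tu=0$. These conditions are semialgebraic, so we can choose $u,\lambda,\eta$ as semialgebraic, hence Borel, functions of $Y$. Write $D_i=D_{g_i}$. For $z\in Q_0$, we have $\mc L(z)-\mc L(u)=\sum_i\lambda_iD_i(z,u)+\eta^Tz$. Also $\mc L(u)=\nu(Y)$. With $z=z(X)$, this gives
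\begin{equation}\label{eq:decomp}
\boxed{\ \sigma(X,Y)=\sum_{i=1}^{m'}\lambda_iD_i(z,u)+\sum_{i=m+1}^{m'}\lambda_i\big(-g_i(z)\big)+\sum_{j=1}^{N+1}\eta_jz_j .\ }
\end{equation}
Here $z$ depends only on $X$, and $u,\lambda,\eta$ depend only on $Y$. There are at most $3S$ terms, and each lies in $[0,7k]$. The terms of the last two sums have rank at most one. The term
\[
M_i(X,Y)\coloneqq\lambda_iD_i(z,u)
\]
has rank at most $w+2\le r^2$, since for fixed $Y$ it is a linear combination of $1$, $g_i(z)$ and the $z_j$ with $j\in\Dt_i$.

\smallskip\noindent{\it Step 3: domination by kernels of rank one.}
Let $\kappa=1+d^2$. By Lemma~\ref{lem:triangle},
\[
M_i\le H_i\coloneqq\kappa\lambda_iD_i(z,z^0)+\kappa\lambda_iD_i(u,z^0).
\]
Both summands are nonnegative and have rank at most one, because $z^0$ is fixed. Lemma~\ref{lem:triangle}, now with $u$ as the third point, also gives
\[
D_i(z,z^0)\le\kappa\big(D_i(z,u)+D_i(z^0,u)\big),\qquad D_i(u,z^0)\le\kappa D_i(z^0,u).
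\]
By \eqref{eq:slack} and \eqref{eq:decomp}, it follows that
\begin{equation}\label{eq:Hsum}
\sum_{i=1}^{m'}H_i(X,Y)\le\kappa^2\big(\sigma(X,Y)+2\sigma(0,Y)\big)\le21\kappa^2k .
\end{equation}

\smallskip\noindent{\it Step 4: applying $\Lambda$.}
Define the sets
\[
\mc G=\{G:\|G\|_\op\le72\sqrt k\},\qquad
\mc H=\{\Xi:\rank\Xi\le r,\ \|\Xi\|_F\le6k\}.
\]
For $(G,\Xi)\in\mc G\times\mc H$, substitute
\[
X=\frac{\rho\,G}{144\sqrt k},\qquad Y=\Big(\frac kr\Big)^{\theta}\frac{\Xi}{6\sqrt k}.
\]
Then $X\in\mc O_{\rho/2}$. Since $\|\Xi\|_s\le r^\theta\|\Xi\|_F$, we also have $\|Y\|_s\le k^{\theta+1/2}=k^{1/s}$. Regard $\sigma$, the $H_i$ and all terms of \eqref{eq:decomp} as kernels in $(G,\Xi)$, equal to zero outside $\mc G\times\mc H$. This preserves \eqref{eq:decomp}, the rank bounds and the inequalities of Step~3.

We first bound $|\Lambda(\sigma)|$ from below. The sets $\mc G,\mc H$ and the laws of $G,\Xi$ are invariant under sign changes of rows and of columns. Hence $\E[G\one_{\mc G}]=\E[\Xi\one_{\mc H}]=0$, and the terms $g(z(X))$ and $\nu(Y)$ in \eqref{eq:slack} contribute nothing to $\Lambda(\sigma)$. By the same symmetry, distinct entries of $G\one_{\mc G}$ are uncorrelated. Therefore
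\[
|\Lambda(\sigma)|=\frac{\rho\,(k/r)^\theta}{864\,k}\sum_{i,j}\E[G_{ij}^2\one_{\mc G}]\;\E[\Xi_{ij}^2\one_{\mc H}].
\]
We have $\E\|\Xi\|_F^2=k^2$ and the standard bound $\E\|G\|_\op\le2\sqrt k$. So each of the events $G\notin\mc G$ and $\Xi\notin\mc H$ has probability at most $1/36$. All entries have fourth moment at most $9$. By the Cauchy--Schwarz inequality, each expectation in the sum is at least $1-3/6=1/2$. Thus
\begin{equation}\label{eq:big}
|\Lambda(\sigma)|\ge\rho\,(k/r)^\theta\,k/3456 .
\end{equation}

We now bound $|\Lambda(\sigma)|$ from above in two ways. The means of the terms of \eqref{eq:decomp} sum to at most $7k$, and $3Se^{-p}\le1$. Applying Lemma~\ref{lem:nonneg} to every term gives
\[
|\Lambda(\sigma)|\le C\sqrt w\,p^{3/2}k .
\]
Alternatively, apply Lemma~\ref{lem:nonneg} with $v=1$ to the terms of the last two sums, and apply Lemma~\ref{lem:dom} with $B=21\kappa^2k$ to each $M_i$. By \eqref{eq:Hsum}, this gives
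\[
|\Lambda(\sigma)|\le C\,d^4p^{5/2}k .
\]
Comparing both bounds with \eqref{eq:big}, we obtain
\[
\alpha^{-1/(2q)}(k/r)^{(q-1)/(2q)}\le C\min\{d^4,\sqrt w\}\,p^{5/2}.
\]
Raise this to the power $2q$, and use $k/r\ge\frac12\sqrt{n/w}$ and $p\le C\log S$. This proves \eqref{eq:lower}. \qed

\section{Consequences and examples}\label{sec:ex}

The two theorems determine the best factor for every width, up to logarithms.

\begin{cor}\label{cor:tradeoff}
Fix $q\ge2$, $d\ge2q$ and $c\ge2q+2$. For $1\le w\le n$, let $\alpha^*$ be the infimum of all $\alpha$ such that $\varphi_q$ has an $\alpha$-model of width at most $w$, degree at most $d$ and size at most $n^c$. There is $c_1>0$, depending only on $q,d,c$, such that
\[
c_1\frac{(n/w)^{(q-1)/2}}{\log^{5q}n}\le\alpha^*\le(4q)^{2q}(n/w)^{(q-1)/2},
\]
and such that every exact model of degree at most $d$ and size at most $n^c$ has width at least $c_1n/\log^{20}n$.
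\end{cor}
\begin{proof}
The two bounds follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. For the last claim, take $\alpha=1$ in \eqref{eq:lower} and note that $10q/(q-1)\le20$.
\end{proof}

The form $\varphi_2$ has an exact model with a single block of $n$ variables. Its relaxation of order two is the dense one, with a moment matrix of order $\binom{n+2}2$. The next result compares this with the largest moment matrix in the sparse relaxation of any other model. It needs no bound on the degree.

\begin{cor}\label{cor:moment}
Fix $c,\alpha\ge1$. There is $c_2>0$ such that the following holds for all large $n$. If an $\alpha$-model of $\varphi_2$ has size at most $n^c$, width $w$ and degree $d$, then
\[
\binom{w+t}{t}\ \ge\ c_2\,\frac{n^2}{\log^{40}n}\qquad\text{for every integer }t\ge d/2 .
\]
\end{cor}
\begin{proof}
For $q=2$, Theorem~\ref{thm:lower} reads
\begin{equation}\label{eq:quartic}
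n\le C\alpha^2\,w\,\min\{d^{32},w^4\}\log^{20}S .
\end{equation}
Suppose $d\le2$. Then each $g_i$ is an affine function plus at most $w$ squares $h(z)^2$ of linear forms. Replace each square by a new variable $y$, with
\[
h(z)=y^+-y^-,\qquad(y^+-y^-)^2-y\le0,\qquad y,y^+,y^-\ge0 .
\]
The old objective and constraints become linear. We get a model with the same function $F$, width at most $3$, degree at most $2$ and size $O(S^2)$. This contradicts \eqref{eq:quartic} for large $n$. Hence $t\ge2$.

If $t\le10$, then $d\le20$, and \eqref{eq:quartic} gives $w=\Omega(n/\log^{20}n)$. The claim follows from $\binom{w+t}t\ge w^2/2$. If $t\ge11$, then \eqref{eq:quartic} gives $w=\Omega(n^{1/5}/\log^4n)$. So $\binom{w+t}t\ge w^{11}/11!\ge n^2$ for large $n$.
\end{proof}

\begin{rmk}
Corollary~\ref{cor:moment} concerns relaxations with a full moment matrix for each block, as in \cite{NQTZ,ZZNT}. It is not a bound for all semidefinite programs. For instance, $\varphi_2(X)=\min\{\|Z\|_F^2:Z\succeq X^TX\}$, and the constraint is a linear matrix inequality of order $2k$. It still involves all $n$ entries of $X$.
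\end{rmk}

\begin{Example}
The obstruction is not caused by a singular Hessian. The quartic $f(X)=\varphi_2(X)+\|X\|_F^2$ is SOS-convex and strongly convex. Applying $t^2\le(t^4+1)/2$ to the singular values gives $\varphi_2\le f\le\frac32\varphi_2+\frac k2$. So a model with $F=f$ on $\mc B$ is a $\frac32$-model of $\varphi_2$. Both \eqref{eq:quartic} and Corollary~\ref{cor:moment} apply to it.
\end{Example}

\begin{Example}
Convexity of the blocks cannot be dropped from Theorem~\ref{thm:lower}. The expansion
\[
\varphi_2(X)=\sum_{i,i',j,j'}X_{ij}X_{ij'}X_{i'j}X_{i'j'}
\]
has $n^2$ blocks, each with at most four variables.
\end{Example}

\begin{Example}
The dependence on the size cannot be dropped either. By compactness, a maximum of finitely many tangent planes of $\varphi_q$ is within $k$ of $\varphi_q$ on $\mc B$. Adding $k$ to this maximum gives a linear program that is a $1$-model of width one.
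\end{Example}

\section{Conclusions}\label{sec:con}

The savings of sparse Moment-SOS relaxations for cop-SOS convex blocks cannot be extended to all SOS-convex objectives by convex reformulations of polynomial size. For $\tr(X^TX)^q$ with fixed $q\ge2$, convex blocks of bounded degree in $w$ variables lose a factor $(n/w)^{(q-1)/2}$, up to a power of $\log n$. Two questions remain. We do not know whether exact models of bounded degree and polynomial size need width $\Omega(n)$. We also do not know whether the width bound $n/\mathrm{polylog}(n)$ holds for blocks of unrestricted degree. In that case, \eqref{eq:quartic} gives only $\Omega(n^{1/5}/\log^4n)$.

\end{document}
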